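# Gap Functions, Trade-off Bounds and the Dimension of the Solution Set of Generalized Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We join the weak and the ideal form of the generalized vector quasi-equilibrium problem by a scale of problems with a trade-off bound $M\in[0,\infty]$, and ask for which $M$ a solution exists. The constraint sets are compact and convex, and the ordering cone may vary. Under continuity, cone-convexity and diagonal conditions, we prove that if the set of weak solution pairs has covering dimension at most $k$, then $M=k$ is attainable, whatever the dimensions of the underlying spaces. In particular, a totally disconnected solution set contains an ideal solution. If the solution set has property C, then some finite $M$ is attainable. The bound $k$ is sharp. For continuous convex programs with finitely many criteria on a compact convex set, we determine the least $M$ that is attainable under every continuous positive scaling of the criteria. It is an integer, one less than a Helly number of the program.

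**Key words:** generalized vector quasi-equilibrium problem, gap function, nonlinear scalarization function, proper efficiency, covering dimension

## 1. Introduction

We work with real locally convex Hausdorff spaces $X$, $Z$ and $V$, a nonempty compact convex set $E\subset X$ and a nonempty compact set $D\subset Z$. To each $x\in E$ is attached a closed convex cone $C(x)\neq V$ with nonempty interior. A *selection* is a continuous mapping $e:E\to V$ with $e(x)\in\operatorname{int}C(x)$ for all $x$. We assume that one exists, and fix it unless stated otherwise. The set-valued mappings $K:E\to2^E$, $Q:E\to2^D$ and $F:E\times D\times E\to2^V$ have nonempty values, and $\tilde K=\{x\in E\mid x\in K(x)\}$.

Li, Teo, Yang and Wu [13] studied the two problems of finding $\bar x\in\tilde K$ and $\bar z\in Q(\bar x)$ with

$$\text{(GVQEP1)}\qquad F(\bar x,\bar z,y)\subset V\setminus-\operatorname{int}C(\bar x),\quad\forall y\in K(\bar x),$$

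or with

$$\text{(GVQEP2)}\qquad F(\bar x,\bar z,y)\subset C(\bar x),\quad\forall y\in K(\bar x).$$

We have changed the sign of $F$ in the second problem, so that its solutions also solve the first. For each problem they obtained a gap function and an existence theorem by means of the scalarization function

$$\xi_e(x,v)=\inf\{r\in\mathbb R\mid v\in re(x)-C(x)\}$$

of Refs. [4, 8]. For later work on such problems, see Refs. [15, 17, 22].

The two problems are treated separately in Ref. [13], and they are far apart. The first asks for a weakly efficient point. The second asks for an ideal point, which usually does not exist. However, the function $\xi_e$ provides a scale between them. Read $\xi_e(x,v)$ as the largest loss and $\xi_e(x,-v)$ as the largest gain in the outcome $v$. For $0\leqslant M<\infty$, consider the problem of finding $\bar x\in\tilde K$ and $\bar z\in Q(\bar x)$ with

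$$\text{(GVQEP}_M)\qquad \xi_e(\bar x,-v)\leqslant M\,\xi_e(\bar x,v),\quad\forall v\in F(\bar x,\bar z,y),\ y\in K(\bar x).$$

The case $M=0$ is (GVQEP2), and we let (GVQEP$_\infty$) stand for (GVQEP1). Denote by $S_M$ the set of solution pairs, and put $S=S_\infty$. When $C(x)\equiv\mathbb R^l_+$, $e\equiv(1,\dots,1)$, $K(x)\equiv E$ and $F=f(y)-f(x)$, the problem with $0<M<\infty$ asks for a properly efficient point with Geoffrion constant $M$ [7].

How far down this scale can one go, knowing only the shape of the solution set $S$? Under the conditions (A1)–(A5) of Section 2, we prove that

$$\dim S\leqslant k\quad\Longrightarrow\quad S_k\neq\emptyset\ \text{ for every selection }e,\tag{1}$$

where $\dim$ is the covering dimension. Thus a topological property of the weak solutions forces a numerical bound on trade-offs. For $k=0$ this is an existence theorem for (GVQEP2). We also obtain a finite bound when $S$ has property C, and we show that (1) is sharp whenever $S$ is a polyhedron, in the sense of the worst case over all problems with that solution set.

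Existence theorems for properly efficient points, such as those of Kim et al. [12], do not prescribe the constant. Prescribed constants were studied by Shukla et al. [20]. For convex programs with $l$ criteria in $n$ variables, two bounds follow from classical arguments. Equal weights give $M=l-1$ [7], and Helly's theorem gives $M=n$, as in the Minkowski–Radon bound for the asymmetry of a convex body [10]. The ambient dimension $n$ also governs the number of criteria needed to certify weak efficiency [5, 23] and the existence of voting equilibria [9, 18, 21]. Our results replace it by the dimension of the solution set in all three settings. That dimension can be $1$ when $n$ and $l$ are arbitrarily large.

The closest idea known to us is Karasev's topological central point theorem [11], in which the dimension of a metric space replaces the dimension of a Euclidean space. The case $k=0$ is related to Browder's theorem on continua of fixed points [2]. Our proofs use neither result, and we have not found (1) in the literature.

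Section 2 contains the assumptions and the fixed point arguments. Gap functions for the scale are given in Section 3, and the existence theorems in Section 4. Section 5 deals with sharpness and finds the exact bound for convex programs.

## 2. Preliminary Results

DEFINITION 2.1. *A set-valued mapping $G$ from a convex set into $V$ is $C(x)$-convex if, for all $y_1,y_2$ in that set and $t\in(0,1)$,*

$$tG(y_1)+(1-t)G(y_2)\subset G(ty_1+(1-t)y_2)+C(x).$$

By induction, the inclusion extends to all finite convex combinations. We shall use the following conditions.

- **(A1)** The mappings $C(\cdot)$ and $V\setminus\operatorname{int}C(\cdot)$ have closed graphs.
- **(A2)** $K$ is continuous, $Q$ is upper semi-continuous, and both have compact convex values.
- **(A3)** $F$ is lower semi-continuous.
- **(A4)** For $x\in\tilde K$, the set $Q_0(x)=\{z\in Q(x)\mid F(x,z,x)\subset C(x)\}$ is nonempty and convex.
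- **(A5)** For $x\in\tilde K$ and $z\in Q_0(x)$, $F(x,z,\cdot)$ is $C(x)$-convex on $K(x)$.

Under (A2), condition (A4) holds whenever $F(x,z,x)=\{0\}$, as it does for variational inequalities. The convexity of $Q_0(x)$ also follows from the proper quasi-concavity in $z$ assumed in Theorem 4.1 of Ref. [13].

It is known [4, 8] that $\xi_e(x,\cdot)$ is finite and sublinear, and that

$$\xi_e(x,v)\leqslant r\iff re(x)-v\in C(x),\qquad \xi_e(x,v)<r\iff re(x)-v\in\operatorname{int}C(x).\tag{2}$$

Hence (A1) makes $\xi_e$ continuous on $E\times V$. Moreover, $\xi_e(x,v)+\xi_e(x,-v)\geqslant0$, and $\xi_e(x,-v)\leqslant0\leqslant\xi_e(x,v)$ for $v\in C(x)$.

DEFINITION 2.2. *Let $Y$ be a compact Hausdorff space.*

(1) *$\dim Y\leqslant k$ if every open cover has a finite open refinement in which no point lies in more than $k+1$ sets.*

(2) *$Y$ has property C [1] if, for every sequence of open covers $\mathcal U_n$, there are families $\mathcal V_n$ of pairwise disjoint open sets such that $\mathcal V_n$ refines $\mathcal U_n$ and $\bigcup_n\mathcal V_n$ covers $Y$.*

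Both properties pass to closed subspaces. A totally disconnected compact Hausdorff space has $\dim\leqslant0$. A compact metrizable space that is a countable union of finite dimensional subspaces has property C. Every finite open cover of $Y$ can be shrunk to a closed cover. For these facts, see Ref. [6]. The next lemma goes back to Ostrand [16].

LEMMA 2.1. *Let $\mathcal U$ be an open cover of a compact Hausdorff space $Y$ with $\dim Y\leqslant k$. Then $Y$ is covered by $k+1$ finite families, each of which refines $\mathcal U$ and consists of pairwise disjoint closed sets.*

*Proof.* Take a partition of unity $(\alpha_j)$ subordinate to a refinement as in Definition 2.2(1). For a nonempty index set $\sigma$, let $O_\sigma$ be the open set where all $\alpha_j$ with $j\in\sigma$ are positive and exceed all $\alpha_i$ with $i\notin\sigma$. Different sets $\sigma$ of the same size give disjoint sets $O_\sigma$. Those with $|\sigma|\leqslant k+1$ cover $Y$. Shrink this cover to a closed one. □

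In the rest of this section, (A2) holds. By the Fan–Glicksberg fixed point theorem, $\tilde K$ is nonempty, and it is compact. We fix a compact set $\Sigma\subset\tilde K\times D$ whose sections $\Sigma(x)$, $x\in\tilde K$, are nonempty and convex. For $P\subset\Sigma\times E$ and $s=(x,z)\in\Sigma$, write

$$P^K(s)=\{y\in K(x)\mid(s,y)\in P\}.$$

The following is a variant of the theorem of Shafer and Sonnenschein [19]. Its proof uses Cellina's graph approximation [3].

THEOREM 2.1. *Let $P$ be open in $\Sigma\times E$, with $P^K(s)\neq\emptyset$ for all $s\in\Sigma$. Then $x\in\operatorname{co}P^K(s)$ for some $s=(x,z)\in\Sigma$.*

*Proof.* Since $P$ is open and $K$ is lower semi-continuous, we can cover $\Sigma$ by open sets $U_1,\dots,U_n\subset E\times Z$ and find closed convex sets $B_i\subset X$ such that

$$(U_i\cap\Sigma)\times(B_i\cap E)\subset P,\qquad K(x)\cap B_i\neq\emptyset\quad\forall(x,z)\in U_i.$$

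Choose continuous functions $\beta_0,\dots,\beta_n\geqslant0$ on $E\times Z$ with sum $1$, such that $\beta_0=0$ on $\Sigma$ and $\beta_i=0$ outside $U_i$ for $i\geqslant1$. Let $\Gamma(x,z)$ consist of the points $\sum_{i=0}^n\beta_i(x,z)y_i$, where all $y_i\in K(x)$, and $y_i\in B_i$ whenever $i\geqslant1$ and $\beta_i(x,z)>0$.

These constraints are closed and $E^{n+1}$ is compact, so $\Gamma$ has a closed graph. Its values are nonempty convex subsets of $K(x)$, and $\Gamma(s)\subset\operatorname{co}P^K(s)$ for $s\in\Sigma$. Suppose that the conclusion fails. Then the open set $O=\{(x,z)\in E\times Z\mid x\notin\Gamma(x,z)\}$ contains $\Sigma$.

All neighborhoods of $0$ below are open, convex and balanced. Choose $N\subset X$ and $N'\subset Z$ with $(\Sigma+N\times N')\cap(E\times Z)\subset O$. For each $a\in\tilde K$, choose $N_a\subset N$ such that $\Sigma(b)\subset\Sigma(a)+N'$ for all $b\in\tilde K\cap(a+2N_a)$. Finitely many sets $a+N_a$ cover $\tilde K$. Let $N_0$ be the intersection of the corresponding $N_a$.

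Cover $\tilde K$ by finitely many sets $b_j+N_0$ with $b_j\in\tilde K$, and pick $z_j\in\Sigma(b_j)$. Take continuous functions $\alpha_j\geqslant0$ on $E$ that vanish outside $b_j+N_0$ and have sum $1$ on $\tilde K$. Put $q(x)=\sum_j\alpha_j(x)z_j$. If $x\in\tilde K$ lies in the chosen set $a+N_a$, then $\alpha_j(x)>0$ implies $b_j\in a+2N_a$. Hence $q(x)\in\Sigma(a)+N'$ and $(x,q(x))\in O$.

By the Fan–Glicksberg theorem, $x\in\Gamma(x,q(x))$ for some $x\in E$. This point belongs to $\tilde K$, which is a contradiction. □

DEFINITION 2.3. *A set $A\subset\Sigma$ is blocked by $P$ if there are a relatively open set $U\subset\Sigma$ containing $A$ and an open convex set $B\subset X$ such that $U\times(B\cap E)\subset P$ and $K(x)\cap B\neq\emptyset$ for all $(x,z)\in U$.*

If $P$ is open, $A$ is compact and $\bigcap_{s\in A}P^K(s)\neq\emptyset$, then $A$ is blocked by $P$. This follows from the tube lemma and the lower semi-continuity of $K$.

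THEOREM 2.2. *Let $P_0,\dots,P_m$ be open in $\Sigma\times E$, and put $T=\{s\in\Sigma\mid P_0^K(s)=\emptyset\}$. Suppose that*

$$x\notin\operatorname{co}\big(P_0^K(s)\cup\{y_i\mid i\in I\}\big)\tag{3}$$

*whenever $s=(x,z)\in\Sigma$, $I\subset\{1,\dots,m\}$ and $y_i\in P_i^K(s)$ for $i\in I$. Then $T$ is nonempty and compact. It cannot be covered by finite families $\mathcal A_1,\dots,\mathcal A_m$ in which each $\mathcal A_i$ consists of pairwise disjoint compact sets blocked by $P_i$.*

*Proof.* The set $T$ is closed because $K$ is lower semi-continuous. Suppose that such families exist. For each $A\in\mathcal A_i$, take $U_{i,A}$ and $B_{i,A}$ as in Definition 2.3. Since $\Sigma$ is normal, we may assume that, for each fixed $i$, the sets $U_{i,A}$ are pairwise disjoint. Put

$$P=P_0\cup\bigcup_{i,A}U_{i,A}\times(B_{i,A}\cap E).$$

Then $P$ is open and $P^K(s)\neq\emptyset$ for every $s\in\Sigma$. Theorem 2.1 gives $s=(x,z)$ with $x\in\operatorname{co}P^K(s)$.

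The set $P^K(s)$ is the union of $P_0^K(s)$ and, for each $i$, at most one convex set $B_{i,A}\cap K(x)\subset P_i^K(s)$. In a convex combination representing $x$, merge the points from each of these convex sets into one point. The result contradicts (3). Taking all the families empty shows that $T\neq\emptyset$. □

COROLLARY 2.1. *In Theorem 2.2, let $m=k+1$ and $P_1=\dots=P_m=P$. Let $\pi$ be a continuous mapping of $T$ into a compact Hausdorff space $Y$ with $\dim Y\leqslant k$. Then some nonempty fiber $\Phi$ of $\pi$ satisfies $\bigcap_{s\in\Phi}P^K(s)=\emptyset$.*

*Proof.* Otherwise every fiber is blocked by $P$. Since $\pi$ is a closed mapping, every point of $Y$ then has an open neighborhood with blocked preimage. Apply Lemma 2.1 to this cover and take preimages. This contradicts Theorem 2.2. □

## 3. Gap Functions for (GVQEP$_M$)

For $0\leqslant M<\infty$, put

$$\eta_M(x,v)=\frac{M\xi_e(x,v)-\xi_e(x,-v)}{M+1}=\xi_e(x,v)-\frac{\xi_e(x,v)+\xi_e(x,-v)}{M+1},$$

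and let $\eta_\infty=\xi_e$. Define, with $-\infty$ allowed as a value,

$$\phi_M(x,z,y)=\inf_{v\in F(x,z,y)}\eta_M(x,v),\qquad G_M(x)=\sup_{z\in Q(x)}\inf_{y\in K(x)}\phi_M(x,z,y).$$

Then $G_\infty$ is the function $g_1$ of Ref. [13], and $G_0$ is the function $g_2$ of that paper for the mapping $-F$.

THEOREM 3.1. *Suppose that (A1)–(A3) hold. Then each $\phi_M$ is upper semi-continuous, each $S_M$ is compact, and $S_M\subset S_{M'}$ for $0\leqslant M\leqslant M'\leqslant\infty$.*

*Suppose also that $F(x,z,x)\cap-C(x)\neq\emptyset$ for all $x\in\tilde K$ and $z\in Q(x)$. Then $G_M$ is a gap function of (GVQEP$_M$). That is, $G_M\leqslant0$ on $\tilde K$, with equality at $x$ if and only if $(x,z)\in S_M$ for some $z$.*

*Proof.* The function $\eta_M$ is continuous and is nondecreasing in $M$. By the lower semi-continuity of $F$ and $K$, both $\phi_M$ and $\gamma_M(x,z)=\inf_{y\in K(x)}\phi_M(x,z,y)$ are upper semi-continuous. By the definitions and (2),

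$$S_M=\{(x,z)\mid x\in\tilde K,\ z\in Q(x),\ \gamma_M(x,z)\geqslant0\}.$$

This proves the first part and shows that the supremum defining $G_M$ is attained. Under the additional assumption, $\gamma_M(x,z)\leqslant\phi_\infty(x,z,x)\leqslant0$ for $x\in\tilde K$ and $z\in Q(x)$. The second part follows. □

The set where $\eta_M(x,\cdot)<0$ is not convex in general. The next lemma shows that a limited number of its points still cannot add up to an element of $C(x)$.

LEMMA 3.1. *Let $I$ be a nonempty finite set, and let $M_i\in[0,\infty)$ satisfy $\sum_{i\in I}(M_i+1)^{-1}\leqslant1$. If $\eta_{M_i}(x,u_i)<0$ for all $i\in I$, then $\sum_{i\in I}u_i\notin C(x)$.*

*Proof.* Suppose that $u=\sum_iu_i\in C(x)$. Put $b_i=\xi_e(x,u_i)$ and $b=\sum_ib_i$. Then $b\geqslant\xi_e(x,u)\geqslant0$. Since $-u_i=-u+\sum_{j\neq i}u_j$ and $\xi_e(x,-u)\leqslant0$, we have

$$M_ib_i<\xi_e(x,-u_i)\leqslant b-b_i.$$

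Thus $b_i<b/(M_i+1)$ for every $i$. Summing gives $b<b$, which is impossible. □

## 4. Existence of Solutions for (GVQEP$_M$)

Under (A1)–(A5), we apply Section 2 to

$$\Sigma=\{(x,z)\mid x\in\tilde K,\ z\in Q_0(x)\}.$$

This set is compact, since $F(x,z,x)\subset C(x)$ means $\phi_0(x,z,x)\geqslant0$.

LEMMA 4.1. *Suppose that (A1)–(A5) hold. Let $M_1,\dots,M_m\in[0,\infty)$ satisfy $\sum_i(M_i+1)^{-1}\leqslant1$. Then the open subsets $P_0=\{\phi_\infty<0\}$ and $P_i=\{\phi_{M_i}<0\}$ of $\Sigma\times E$ satisfy (3), and $T=S\cap\Sigma$.*

*Proof.* The description of $T$ is immediate. If (3) fails at $s=(x,z)$, then there is a convex combination with positive coefficients

$$x=\sum_{i\in I}t_iy_i+\sum_jr_jy_j',\qquad y_i\in P_i^K(s),\quad y_j'\in P_0^K(s).$$

Choose $v_i\in F(s,y_i)$ with $\eta_{M_i}(x,v_i)<0$, and choose $v_j'\in F(s,y_j')\cap-\operatorname{int}C(x)$. By (A5) and the definition of $\Sigma$,

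$$\sum_{i\in I}t_iv_i+\sum_jr_jv_j'\in F(x,z,x)+C(x)\subset C(x).$$

If $I$ is empty, this vector also lies in $-\operatorname{int}C(x)$, which is impossible. Otherwise $\sum_{i\in I}t_iv_i\in C(x)$, contrary to Lemma 3.1. □

THEOREM 4.1. *Suppose that (A1)–(A5) hold, let $e$ be any selection, and let $k\geqslant0$ be an integer. Then $S$ is nonempty and compact, and the following statements hold.*

(i) *If $\dim S\leqslant k$, then (GVQEP$_k$) has a solution.*

(ii) *More generally, let $\pi$ be a continuous mapping of $S$ into a compact Hausdorff space of dimension at most $k$. Then $\pi$ has a nonempty fiber $\Phi$ with the following property: for each $y\in\bigcap_{(x,z)\in\Phi}K(x)$, there is $s\in\Phi$ with $\phi_k(s,y)\geqslant0$.*

*Proof.* Use Lemma 4.1 with $m=k+1$ and $M_1=\dots=M_m=k$. Theorem 2.2 gives $S\neq\emptyset$, and Theorem 3.1 gives compactness. Apply Corollary 2.1 to the restriction of $\pi$ to $T$. The fiber of $\pi$ containing the resulting set has the property in (ii). For (i), take $\pi$ to be the identity. □

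COROLLARY 4.1. *Suppose that (A1)–(A5) hold. Then either (GVQEP2) has a solution, or $S$ contains a compact connected set with more than one point. In particular, if (GVQEP1) has at most countably many solution pairs, then one of them solves (GVQEP2).*

*Proof.* If $S$ contains no such set, it is totally disconnected, and Theorem 4.1(i) applies with $k=0$. A countable compact Hausdorff space is totally disconnected. □

*Remark* 4.1. Theorem 4.2 of Ref. [13] obtains a solution of (GVQEP2) from a quasi-concavity condition on the scalarized mapping. That condition generally fails even when $F$ is affine in $y$. Corollary 4.1 uses ordinary cone-convexity instead, together with a condition on $S$. Its diagonal condition is natural, since any solution of (GVQEP2) satisfies $\bar z\in Q_0(\bar x)$.

The unequal bounds allowed in Lemma 4.1 lead to a result for infinite dimensional solution sets.

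THEOREM 4.2. *Suppose that (A1)–(A5) hold and that $S$ has property C. Then, for every selection $e$, (GVQEP$_M$) has a solution for some finite $M$. If the cones are pointed, such a solution satisfies*

$$F(\bar x,\bar z,y)\cap-C(\bar x)\subset\{0\},\quad\forall y\in K(\bar x).$$

*Proof.* Put $M_n=2^n-1$ and $P_n=\{\phi_{M_n}<0\}$ for $n\geqslant1$. Suppose that every $S_{M_n}$ is empty. Then, for each $n$, every point of $T=S\cap\Sigma$ is blocked by $P_n$. Hence $T$ has a cover $\mathcal U_n$ by relatively open sets blocked by $P_n$.

Apply property C to these covers, pass to a finite subcover, and shrink it to a closed cover. We obtain families $\mathcal A_1,\dots,\mathcal A_m$ of the kind excluded by Theorem 2.2. Since $\sum_n2^{-n}\leqslant1$, Lemma 4.1 shows that this theorem applies, and we have a contradiction.

Finally, if $v\in F(\bar x,\bar z,y)\cap-C(\bar x)$, then $\xi_e(\bar x,-v)\leqslant M\xi_e(\bar x,v)\leqslant0$. Thus $v\in C(\bar x)$, and $v=0$ by pointedness. □

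Theorem 4.1(ii) also turns the value of the gap function into a lower bound for the size of $S$.

COROLLARY 4.2. *Suppose that (A1)–(A5) hold, $K(x)\equiv E$, and $S$ is metrized by $d$. Let $k\geqslant0$ be an integer and $L,\delta>0$. Assume that $G_k\leqslant-\delta$ on $E$, and that each $\phi_k(\cdot,y)$ is finite and $L$-Lipschitz on $S$. Then every continuous mapping of $S$ into a compact Hausdorff space of dimension at most $k$ has a fiber of diameter at least $\delta/L$.*

*Proof.* Take $\Phi$ from Theorem 4.1(ii), a point $s\in\Phi$ and a number $\delta'<\delta$. There is $y$ with $\phi_k(s,y)<-\delta'$, and then there is $s'\in\Phi$ with $\phi_k(s',y)\geqslant0$. Hence $d(s,s')\geqslant\delta'/L$. □

*Remark* 4.2. Corollary 4.2 bounds the Urysohn $k$-width of $S$ from below. By Theorem 1.5 of Ref. [14], this width is at most $c_k\,\mathrm{HC}_{k+1}(S)^{1/(k+1)}$, where $\mathrm{HC}$ denotes Hausdorff content and $c_k$ depends only on $k$. Consequently, at least $(\delta/(c_kL\varepsilon))^{k+1}$ balls of radius $\varepsilon$ are needed to cover $S$.

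There is also an ordinal version, for which quasi-convexity is enough.

THEOREM 4.3. *Let $C(x)\equiv\mathbb R^l_+$, let $F=(F_1,\dots,F_l)$ be single-valued, and let $\mathcal W$ be a family of subsets of $\{1,\dots,l\}$. Suppose that (A2) and the following conditions hold:*

(i) *each $F_i$ is upper semi-continuous, is quasi-convex in $y$, and satisfies $F_i(x,z,x)\geqslant0$ for $z\in Q(x)$;*

(ii) *any $k+1$ members of $\mathcal W$, not necessarily distinct, have a common element;*

(iii) *$\dim S\leqslant k$.*

*Then there is $(\bar x,\bar z)\in S$ such that $\max_{i\in I}F_i(\bar x,\bar z,y)\geqslant0$ for all $I\in\mathcal W$ and $y\in K(\bar x)$.*

*Proof.* This time let $\Sigma$ be the graph of $Q$ over $\tilde K$. Put $P_0=\{\max_iF_i<0\}$ and $P=\bigcup_{I\in\mathcal W}\{\max_{i\in I}F_i<0\}$, so that $T=S$. By (ii), for any $k+1$ or fewer points of $P^K(s)$, there is an index $i$ such that $F_i(s,\cdot)$ is negative at all of them. It is also negative on $P_0^K(s)$. Hence (i) gives (3), and Corollary 2.1 applies to the identity of $S$. □

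*Remark* 4.3. Let $F_i=f_i(y)-f_i(x)$ and $K(x)\equiv E$, let $D$ be a point, and regard $\mathcal W$ as the winning coalitions of a voting rule. The conclusion says that the core is nonempty. The theorems of Greenberg [9], Schofield [18] and Strnad [21] obtain this from $\dim E\leqslant k$. Here only the weak Pareto set needs to have dimension at most $k$.

## 5. Sharpness of the Bounds

We first show that (1) cannot be improved for any compact polyhedron. Write $\Delta^k$ for the standard simplex in $\mathbb R^{k+1}$ and $\mathbf 1$ for a vector of ones. When $D$ is a point, we omit $z$.

THEOREM 5.1. *Let $Y$ be a compact metrizable space containing a copy of $\Delta^k$, where $k\geqslant1$. There is a problem satisfying (A1)–(A5) such that $S$ is homeomorphic to $Y$ and $S_M=\emptyset$ for all $M<k$.*

*Proof.* Let $H=[0,1]^{\mathbb N}$. Choose an embedding $\iota:Y\to H$, a retraction $r:Y\to\Delta^k$, and a continuous function $\rho:Y\to[0,1]$ vanishing exactly on $\Delta^k$. The mapping $p\mapsto\big(r(p),(\rho(p),\rho(p)\iota(p))\big)$ identifies $Y$ with a subset of $E=\Delta^k\times H$ that contains $\Delta^k\times\{0\}$.

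Let $\omega\geqslant0$ be a continuous function on $E$ vanishing exactly on $Y$. Take $K(x)\equiv E$, $C(x)\equiv\mathbb R^{k+1}_+$ and $e\equiv\mathbf 1$. For $x=(x',x'')$ and $y=(y',y'')$, put

$$F(x,y)=y'-x'+\omega(x)\sum_{n\geqslant1}2^{-n}(y''_n-x''_n)\,\mathbf 1.$$

Conditions (A1)–(A5) hold. If $x\notin Y$, then $x''\neq0$, and $y=(x',0)$ shows that $x\notin S$. If $x\in Y$, the coordinates of $F(x,y)$ have sum zero, so $x\in S$.

Given $x\in Y$, decrease a positive coordinate of $x'$ by $k\varepsilon$ and increase each of the others by $\varepsilon$, with $\varepsilon>0$ small. The resulting vector $v=F(x,y)$ has $\xi_e(x,-v)=k\varepsilon$ and $\xi_e(x,v)=\varepsilon$. Hence $x\notin S_M$ for $M<k$. □

*Example* 5.1. Property C cannot be omitted from Theorem 4.2. Take $E=\prod_{n\geqslant1}\Delta^n$, $K(x)\equiv E$, $V=\ell^\infty$ with its positive cone, $e\equiv\mathbf 1$, and $F(x,y)=(2^{-n}(y^n-x^n))_{n\geqslant1}$. The preceding move, made in the $n$th factor, shows that $S_M=\emptyset$ for every $M<n$ and every $n$.

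*Example* 5.2. In Theorem 4.1(i), the set of pairs cannot be replaced by its projection on $E$. Take $E=D=K(x)=[-1,1]$ and $C(x)\equiv\mathbb R^2_+$. Let $Q$ be the subdifferential of $|x|$, and put

$$F(x,z,y)=(y-x)(x+z+1,\ x+z-1).$$

Then $S=\{0\}\times[-1,1]$ projects to a point, but (GVQEP2) has no solution.

Now we turn to convex programs. Let $D$ be a point, $K(x)\equiv E$, $C(x)\equiv\mathbb R^l_+$ and $F(x,y)=f(y)-f(x)$, where $f_1,\dots,f_l$ are continuous and convex on $E$. Then $\xi_e(x,v)=\max_iv_i/e_i(x)$, so a selection is a scaling of the criteria that may vary with $x$.

For nonempty $I\subset\{1,\dots,l\}$, let $S^I$ be the weakly efficient set of $(f_i)_{i\in I}$. By separation, $x\in S^I$ if and only if $x$ minimizes a convex combination of these functions. Define the *Helly number* $h$ of the program as the largest size of a set $I$ for which some point of $S^I$ lies in no $S^J$ with $\emptyset\neq J\subsetneq I$.

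THEOREM 5.2. *For such a convex program and $0\leqslant M<\infty$, (GVQEP$_M$) has a solution for every selection $e$ if and only if $M\geqslant h-1$. Moreover,*

$$h-1\leqslant\min\{\dim S,\ \dim f(S)\}.\tag{4}$$

*Proof.* We first prove sufficiency. Suppose that $S_{h-1}=\emptyset$ for some $e$. Then the open sets

$$U_j=\Big\{x\ \Big|\ \frac{f_j(x)-f_j(y)}{e_j(x)}>(h-1)\,\xi_e(x,f(y)-f(x))\ \text{ for some }y\in E\Big\}$$

cover $E$. Shrink them to a closed cover $(A_j)$, and put $J(x)=\{j\mid x\in A_j\}$. The set

$$P=\{(x,y)\mid f_j(y)<f_j(x),\ \forall j\in J(x)\}$$

is open, and its section at $x$ is convex and does not contain $x$. By Theorem 2.1, some section is empty, that is, $x\in S^{J(x)}$ for some $x$.

Choose a minimal nonempty $I\subset J(x)$ with $x\in S^I$. Then $|I|\leqslant h$. There are weights $\mu_i\geqslant0$ with sum $1$ such that $\sum_{i\in I}\mu_iv_i/e_i(x)\geqslant0$ for all $v\in f(E)-f(x)$. Some $j\in I$ has $\mu_j\geqslant1/h$. Since $\xi_e(x,v)\geqslant0$ for these $v$,

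$$-\frac{v_j}{e_j(x)}\leqslant\frac{1-\mu_j}{\mu_j}\,\xi_e(x,v)\leqslant(h-1)\,\xi_e(x,v).$$

This contradicts $x\in U_j$.

For necessity, let $0\leqslant M<h-1$. After renumbering, some $x_0$ is weakly efficient for $g=(f_1,\dots,f_h)$ but for no proper subfamily. Put $\Delta=\Delta^{h-1}$ and $A=g(E)+\mathbb R^h_+$, which is closed and convex. We construct $e$ in three steps.

(1) *There are $x^*\in E$ and a strictly positive $\lambda^*\in\Delta$ such that, with $a=g(x^*)$, the closed cone generated by $A-a$ is $\{d\mid\lambda^*\cdot d\geqslant0\}$.*

Put $\sigma(\lambda)=\min_{y\in E}\lambda\cdot g(y)$. The continuous function $u(\lambda)=\lambda\cdot g(x_0)-\sigma(\lambda)$ has minimum $0$ on $\Delta$ and is positive on the relative boundary. For small $\varepsilon>0$, the function $u(\lambda)-\varepsilon|\lambda|^2$ therefore attains its minimum at a strictly positive $\lambda^*$. Expanding the square, we find $a\in\mathbb R^h$ with

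$$\sigma(\lambda)\leqslant\lambda\cdot a-\varepsilon|\lambda-\lambda^*|^2\quad\forall\lambda\in\Delta,\qquad\sigma(\lambda^*)=\lambda^*\cdot a.$$

By separation, $a\in A$, so $a\geqslant g(x^*)$ for some $x^*$. The equality above and $\lambda^*>0$ force $a=g(x^*)$. The inequality shows that $\lambda^*$ is the only element of $\Delta$ supporting $A$ at $a$. The bipolar theorem gives (1).

(2) *Near $a$, every scaling permits a trade-off larger than $M$.*

For $w\in\mathbb R^h_+$, define

$$\theta(w,d)=\max_i(-w_id_i)-M\max\{0,\max_iw_id_i\},\qquad\Theta(w,b)=\max_{y\in E}\theta(w,g(y)-b).$$

Both functions are continuous. The function $\theta$ is positively homogeneous in each argument and nonincreasing in $d$.

For each $w\in\Delta$ there is $d$ with $\lambda^*\cdot d\geqslant0$ and $\theta(w,d)>0$. Indeed, if $w$ is strictly positive, choose $j$ minimizing $\lambda_j^*/w_j$, and put $d_j=-(h-1)/w_j$ and $d_i=1/w_i$ for $i\neq j$. If some $w_j=0$, take $d_j$ large and all other coordinates equal to $-1$.

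By step (1) and the properties of $\theta$, we get $\Theta(w,a)>0$ on $\Delta$. By compactness and homogeneity, $a$ has an open neighborhood $N$ such that $\Theta(w,b)>0$ for all $b\in N$ and all nonzero $w\geqslant0$.

(3) *Away from $a$, a suitable scaling makes $x^*$ an improvement.*

Put $d(x)=a-g(x)$. If $g(x)\notin N$, then $d(x)\neq0$ and $\lambda^*\cdot d(x)\leqslant0$, so $d(x)$ has a negative coordinate. By compactness, there is $\delta>0$ with $\max_i(-d_i(x))\geqslant\delta$ for all such $x$. Fix $R>M/\delta$ and put

$$e_i(x)=1+R\max\{d_i(x),0\},\qquad w_i(x)=1/e_i(x),\qquad 1\leqslant i\leqslant h.$$

If $g(x)\notin N$, then $\theta(w(x),d(x))\geqslant\delta-M/R>0$. Together with step (2) and compactness, this gives $\Theta(w(x),g(x))\geqslant\kappa$ on $E$ for some $\kappa>0$.

For $i>h$, let $e_i$ be a positive constant so large that $M|f_i(y)-f_i(x)|/e_i<\kappa$ for all $x,y$. Given $x$, choose $y$ attaining $\Theta(w(x),g(x))$, and put $v=f(y)-f(x)$. Then

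$$\xi_e(x,-v)\geqslant\kappa+M\max\{0,\max_{i\leqslant h}w_i(x)v_i\}>M\xi_e(x,v).$$

Thus $S_M=\emptyset$, and necessity is proved.

It remains to prove (4). Theorem 4.1(i) and necessity give $h-1\leqslant\dim S$. Suppose that $k=\dim f(S)<h-1$, and take the selection just constructed for $M=k$. It depends on $x$ only through $f(x)$, and so does $\phi_k(x,y)$. Theorem 4.1(ii) with $\pi=f$ then yields a point of $S_k$, a contradiction. □

*Remark* 5.1. By (4), every weakly efficient point of such a program is weakly efficient for a subproblem with at most $\dim f(S)+1$ criteria, and for one with at most $\dim S+1$ criteria. For convex programs on compact sets, this refines the Helly-type bound $n+1$ in $n$ variables [5, 23].

*Remark* 5.2. The bound (1) is exact for almost every linear program on a given polytope $E$. For almost every linear $f$, any $m$ or fewer of the $f_i$ are linearly independent on the direction space of each $m$-dimensional face. The set $S$ is a union of faces. Take a relative interior point of one with dimension $k=\dim S$. Any $k$ criteria can be decreased simultaneously from this point, so $h\geqslant k+1$. Hence $h-1=\dim S$.

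*Example* 5.3. The dimension of $S$ can be stably much smaller than $n$ and $l$. Let $l\geqslant2$, and let $p_i\in\mathbb R^l$ have $i$th coordinate $-1$ and all other coordinates $2$. Take $E=\operatorname{co}\{0,p_1,\dots,p_l\}$ and $f(x)=x$. For $\lambda\in\Delta^{l-1}$, we have $\lambda\cdot p_i\leqslant0$ exactly when $\lambda_i\geqslant2/3$, which happens for at most one $i$. Thus $S$ is the union of the segments $[0,p_i]$, and this persists under small linear perturbations of $f$. The set $S$ spans $\mathbb R^l$, and the classical bounds give only $M=l-1$. Theorem 4.1 gives $M=1$ for every selection.
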